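# Quasi-Polynomial Spark of Measurement Matrices Based on Power-of-Two Array Codes over Large Primes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu and Xia proposed the parity-check matrices $H(r,q)$ of *array codes* as measurement matrices for *compressed sensing* (CS) and proved that their *spark* is at least $2r$. For large primes $q$, a recent theorem of Alpers raises this to order $r^2$. In this paper, we consider the improper array code of Liu and Xia, whose block-row labels are $0,1,2,4,\ldots,2^{r-2}$. For all primes with $\log_2q\ge r^{\log_2r}$, its spark is shown to lie between $r^{(1/4-o(1))\log_2r}$ and $r^{(1+o(1))\log_2r}$. Moreover, after shortening, primes of polynomial size are enough to exceed any fixed power of $r$. For every $C$ there is a $B$ such that, for large $r$ and all primes $q\ge r^BL$, an explicit array code shortened to $L$ block-columns has spark greater than $2r^C$. The lower bounds also hold for the minimum and stopping distances, and they come with noiseless recovery guarantees for nonnegative signals under *basis pursuit* (BP).**

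## I. Introduction

In compressed sensing, a signal $\boldsymbol x$ with at most $k$ nonzero entries is to be found from $\boldsymbol y=H\boldsymbol x$. The two basic decoders are $l_0$*-optimization*, which returns a sparsest solution, and basis pursuit,

$$\min\|\boldsymbol x\|_1\quad s.t.\quad H\boldsymbol x=\boldsymbol y.\tag{1}$$

The first succeeds on all such signals exactly when $2k$ is smaller than the spark of Donoho and Elad [1],

$$spark(H)\triangleq\min\{\|\boldsymbol w\|_0:H\boldsymbol w=\boldsymbol 0,\ \boldsymbol w\ne\boldsymbol 0\}.\tag{2}$$

Liu and Xia [2] studied this parameter for the $rq\times q^2$ parity-check matrices $H(r,q)$ of array codes [3], [4] and for their shortened versions. They proved

$$spark(H(r,q))\ge2r,\tag{3}$$

with equality for their matrices with $r=2,3$. They also showed that the spark is at least the minimum distance of the binary code. Their two representatives are the proper matrix $H_P(r,q)$, with labels $0,1,\ldots,r-1$, and the improper matrix $H_I(r,q)$, with labels $0,1,2,4,\ldots,2^{r-2}$. For the minimum distance of the proper code with $r\le7$, see [5], [6].

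For growing $r$, stronger bounds come from discrete tomography. Recently, Alpers [7, Cor. 5.2] proved that a nonzero finitely supported function on $\mathbb Z^2$ with zero line sums in $r$ directions is nonzero at $2r^2/9-O(r\log r)$ or more points. By a standard lifting argument, this bounds the spark when $q$ is large relative to $r$ and the labels. To our knowledge, it is the best previous lower bound for $H_I(r,q)$ when $r$ and $q$ are large.

For *generic* real directions, Matoušek, Přívětivý and Škovroň [8] proved that two distinct sets with equal line sums need $2^{\Omega(r/\log r)}$ points. That theorem covers neither powers of two nor integer labels of polynomial size. Kasai [9] attained minimum distance $(r+1)!$ with general arrays of very large circulants, outside the class of array codes. As for upper bounds, the known constructions that work for arbitrary directions have exponential size [8], [10].

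The aim of this paper is to go beyond quadratic growth for explicit array codes, beginning with $H_I(r,q)$ itself. All logarithms are to base 2. We first prove that, as $r\to\infty$,

$$r^{(1/4-o(1))\log r}\le spark(H_I(r,q))\le r^{(1+o(1))\log r}\tag{4}$$

for all primes with $\log q\ge r^{\log r}$. This determines the logarithm of the spark up to a factor $4+o(1)$. The upper bound needs no assumption on the size of $q$. If only the first $L$ block-columns are kept, the lower bound needs only $q\ge4^rL$.

Afterwards, for every fixed $C$ and all large $r$, we give explicit labels for which the shortened matrix has spark greater than $2r^C$ whenever $q\ge r^BL$. Here $B$ depends only on $C$. Thus $q$ may be polynomial in $r$ while $\lfloor q^{1-\varepsilon}\rfloor$ of the $q$ block-columns are retained.

## II. Array Codes

Fix an odd prime $q$ and distinct *labels* $a_0,\ldots,a_{r-1}\in\{0,\ldots,q-1\}$. Let $P$ be the $q\times q$ binary matrix with ones in the positions $(u,u+1)$, $u\in\mathbb F_q$. The array code with these labels has the parity-check matrix

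$$H(r,q)=\big(P^{a_iy}\big)_{0\le i<r,\ 0\le y<q}.\tag{5}$$

The choice $a_i=i$ gives $H_P(r,q)$. The choice $a_0=0$ and $a_i=2^{i-1}\bmod q$ for $i\ge1$ gives $H_I(r,q)$. For $2\le L\le q$, the *shortened* matrix $H^{(L)}(r,q)$ consists of the block-columns $y=0,\ldots,L-1$.

As in [5], we identify column $x$ of block-column $y$ with the point $(x,y)\in\mathbb F_q^2$. Over any field, call a set $\{(x,y):x-ty=c\}$ a *$t$-line*. In block-row $i$, the column $(x,y)$ has its one in row $x-a_iy$. Hence a null vector of $H(r,q)$ is a function $f:\mathbb F_q^2\to\mathbb R$ which sums to zero on every $a_i$-line, for every $i$.

Let $S$ be a finite nonempty set of points and $T$ a finite nonempty set of field elements. A *$T$-trace* of $S$ is a nonempty intersection of $S$ with a $t$-line, where $t\in T$. We call $S$ a *$T$-stopping set* if all its $T$-traces have at least two points.

The *stopping distance* $h(H)$ is the least size of a stopping set of columns of $H$, where $T$ is the set of labels. Let $d(H)$ be the minimum distance of the binary code defined by $H$. The support of a nonzero codeword is a stopping set, so [2, Th. 2] gives

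$$h(H)\le d(H)\le spark(H).\tag{6}$$

We will bound $h$ from below and the spark from above, so every bound applies to all three quantities.

## III. Spark of Measurement Matrices Based on Array Codes

We first split stopping sets in $\mathbb Q^2$ into many disjoint pieces and transfer the result to $\mathbb F_q^2$. Full and shortened matrices are then treated in turn.

### A. Analysis of Stopping Sets

For a finite nonempty $T\subset\mathbb Q$, let $\nu(T)$ be the largest number such that every $T$-stopping set in $\mathbb Q^2$ has $\nu(T)$ pairwise disjoint $T$-traces. Clearly $\nu(T)\ge1$. For $\lambda\neq0$, the identity $x-(\lambda t+\mu)y=(x-\mu y)-t(\lambda y)$ shows that

$$\nu(\lambda T+\mu)=\nu(T).\tag{7}$$

Let $v$ be the 2-adic valuation on $\mathbb Q$, with $v(0)=+\infty$. Write $v(T)\triangleq\{v(t):t\in T\}$ and $T[e]\triangleq\{t\in T:v(t)=e\}$. In [7], this valuation is applied to matrices of moments. Here it is applied to differences of coordinates.

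The key step is that a stopping set can be cut into many parts at the cost of little more than half of the valuations in $v(T)$.

*Lemma 1:* Let $T\subset\mathbb Q\setminus\{0\}$ be finite, let $S\subset\mathbb Q^2$ be a $T$-stopping set, and let $K\ge1$ be an integer with $K^2<|v(T)|$. Then there exist $R\subseteq v(T)$ with

$$|R|\ge\frac{|v(T)|-K^2}{2}\tag{8}$$

and a partition of $S$ into at least $K+1$ nonempty parts, such that no $t$-line with $v(t)\in R$ meets two different parts.

*Proof:* Let $X$ be the set of finite values of $v(x-x')$, and $Y$ the set of finite values of $v(y-y')$, over all $(x,y),(x',y')\in S$. For each $t\in T$, some two distinct points of $S$ satisfy $x-x'=t(y-y')$, and both differences are then nonzero. Hence $v(T)\subseteq X-Y$, and so $|X||Y|>K^2$.

Let $\alpha$ be the $K$th smallest element of $X$, or $+\infty$ if $|X|<K$. Define $\beta$ from $Y$ in the same way. At least one of them is finite, so $\theta\triangleq\alpha-\beta$ is well defined in $\mathbb Z\cup\{\pm\infty\}$. The set

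$$E\triangleq\{a-a':a\in X,\ a\le\alpha,\ a'\in Y,\ a'\le\beta\}$$

has at most $K^2$ elements. Split $v(T)\setminus E$ into the set $R_+$ of its elements $\ge\theta$ and the set $R_-$ of its elements $<\theta$. Let $R$ be the larger of the two. It satisfies (8) and is nonempty.

Suppose $R=R_+$. Then $\theta\ne+\infty$, so $\alpha$ is finite. For every integer $a$, the condition $v(x-x')\ge a$ is an equivalence relation on $S$. Passing from $a$ to $a+1$ refines it, and does so strictly when $a\in X$. Therefore the relation $v(x-x')\ge\alpha+1$ has at least $K+1$ classes, which we take as the parts.

If a $t$-line with $v(t)\in R_+$ joined points of two different parts, then

$$v(x-x')\le\alpha,\qquad v(y-y')=v(x-x')-v(t)\le\beta,$$

with both valuations finite. This gives $v(t)\in E$, a contradiction.

Suppose $R=R_-$. Then $\beta$ is finite, and we use the classes of the relation $v(y-y')\ge\beta+1$. Again there are at least $K+1$ of them. A $t$-line with $v(t)\in R_-$ joining two classes would give $v(y-y')\le\beta$ and $v(x-x')=v(y-y')+v(t)\le\alpha$. Once more $v(t)\in E$, a contradiction. ■

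To iterate the lemma, put

$$s_j\triangleq j2^j+1,\qquad G_j\triangleq2^{j(j+1)/4}\qquad(j\ge0).\tag{9}$$

*Lemma 2:* If $T\subset\mathbb Q\setminus\{0\}$ is finite and $|v(T)|\ge s_j$, then

$$\nu(T)\ge G_j\min_{e\in v(T)}\nu(T[e]).\tag{10}$$

*Proof:* We use induction on $j$. For $e\in v(T)$, a $T$-stopping set is also $T[e]$-stopping, and its $T[e]$-traces are $T$-traces. This settles $j=0$.

Let $j\ge1$ and let $S$ be a $T$-stopping set. Apply Lemma 1 with $K=\lfloor2^{j/2}\rfloor$. By (8), $|R|\ge(j-1)2^{j-1}+1/2$, so $|R|\ge s_{j-1}$. Put $T'=\{t\in T:v(t)\in R\}$.

Every $T'$-trace of a part is a whole trace of $S$, since the line meets no other part. In particular, every part is a $T'$-stopping set. Taking $\nu(T')$ disjoint traces in each part gives at least $(K+1)\nu(T')$ disjoint $T$-traces of $S$. Now (10) follows from the induction hypothesis for $T'$, because $T'[e]=T[e]$ for $e\in R$ and $K+1>2^{j/2}=G_j/G_{j-1}$. ■

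The sets $T[e]$ in (10) are arbitrary, so the gain can be repeated inside each of them. Fix $j$, write $s=s_j$, and define

$$T_{j,0}\triangleq\{0\},\qquad T_{j,\ell}\triangleq\{2^e(1+2t):0\le e<s,\ t\in T_{j,\ell-1}\}.\tag{11}$$

By induction, $T_{j,\ell}$ consists of $s^\ell$ nonnegative integers smaller than $2^{s\ell}$. For instance, $T_{j,1}=\{1,2,4,\ldots,2^{s-1}\}$. For $\ell\ge1$, the set $T_{j,\ell}$ has $s$ valuations, and each $T_{j,\ell}[e]$ is an affine image of $T_{j,\ell-1}$. Thus (7) and (10) give

$$\nu(T_{j,\ell})\ge G_j^{\,\ell}.\tag{12}$$

Next we pass to $\mathbb F_q$. Both arguments below are standard. The first is a rectification argument in the spirit of [11]. The second uses sums along cycles, as in [4], [9].

*Lemma 3:* Let $T$ be a set of integers in $[0,M)$, where $M\ge1$, and let $S\subset\mathbb F_q^2$ have $N$ points. Assume that either

- $q>(2M)^{2N}$, or
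- all points of $S$ have $y\in\{0,\ldots,L-1\}$, and $q\ge NML$.

Then the points of $S$ have representatives in $\mathbb Z^2$ with the following property. For each $t\in T$, two points lie on a common $t$-line modulo $q$ if and only if their representatives lie on a common $t$-line over $\mathbb Q$.

*Proof:* The "if" part holds for any representatives. We must choose them so that each congruence

$$(x-x')-t(y-y')\equiv0\pmod q,\qquad t\in T,\tag{13}$$

which holds between two points of $S$ becomes an equality.

In the first case, let $A$ be the integer coefficient matrix of these congruences, viewed as linear conditions on the $2N$ coordinates. Its rows have Euclidean norm at most $2M$. By Hadamard's inequality, all its minors have absolute value at most $(2M)^{2N}<q$. So $A$ has the same rank over $\mathbb Q$ and over $\mathbb F_q$.

The integer kernel of $A$ is a direct summand of $\mathbb Z^{2N}$. Its reduction modulo $q$ therefore has dimension $2N-\operatorname{rank}A$, and is the whole kernel over $\mathbb F_q$. Hence the coordinate vector of $S$ is the reduction of an integer solution.

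In the second case, represent each $y$ in $\{0,\ldots,L-1\}$. Join two points when they satisfy (13) for some $t\in T$, and take a spanning forest of this graph. Choose any representative of $x$ at each root, and determine the other representatives by imposing equality in (13) along the forest.

Any joined pair is connected by a forest path with at most $N-1$ edges. Along each edge, $x$ changes by less than $ML$. The left side of (13) is thus a multiple of $q$ of absolute value less than $NML\le q$, and so it is zero. ■

*Theorem 1:* Let $j\ge2$, $\ell\ge1$, $s=s_j$ and $G=G_j$, and suppose that the labels include $T_{j,\ell}$. Let $H$ be either

- $H(r,q)$ with $\log q\ge4s\ell\,G^{2\ell}$, or
- $H^{(L)}(r,q)$ with $q\ge4^{s\ell}L$.

Then

$$spark(H)\ge d(H)\ge h(H)\ge2G^\ell.\tag{14}$$

In addition, every nonnegative signal $\boldsymbol x$ with fewer than $G^\ell$ nonzero entries is the unique solution of (1) for $\boldsymbol y=H\boldsymbol x$.

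*Proof:* Let $S$ be a stopping set of $H$ with $N\le G^{2\ell}$ points. Lemma 3 applies with $T=T_{j,\ell}$ and $M=2^{s\ell}$. Indeed, in the first case $2N(s\ell+1)<4s\ell G^{2\ell}$. In the second case, $G^2\le2^s$ gives $NM\le4^{s\ell}$.

The representatives form a $T_{j,\ell}$-stopping set in $\mathbb Q^2$, whose traces correspond to those of $S$. By (12), *$S$ has at least $G^\ell$ pairwise disjoint traces*. Each trace has at least two points, so $N\ge2G^\ell$. Since $G>2$, stopping sets with $N>G^{2\ell}$ satisfy this inequality too. Together with (6), this proves (14).

Now let $\boldsymbol x\ge\boldsymbol 0$ have $k<G^\ell$ nonzero entries. Suppose that $\boldsymbol x'\ne\boldsymbol x$, $H\boldsymbol x'=H\boldsymbol x$ and $\|\boldsymbol x'\|_1\le\|\boldsymbol x\|_1$. Adding the rows of one block-row shows that the entries of $\boldsymbol x'$ sum to $\|\boldsymbol x\|_1$. Hence $\boldsymbol x'\ge\boldsymbol 0$, and the null vector $\boldsymbol x'-\boldsymbol x$ is negative at no more than $k$ points.

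Its support $S$ is a stopping set, and every trace of $S$ contains a negative point. So for each label $t$, the set $S$ is covered by at most $k$ $t$-lines. Using two labels, we get $|S|\le k^2<G^{2\ell}$. By the first part of the proof, $S$ has at least $G^\ell$ disjoint traces. Each contains a negative point, which contradicts $k<G^\ell$. ■

### B. Measurement Matrices Based on Full Array Codes

For $r\ge10$, let $j(r)$ be the largest $j$ with $s_j\le r-1$, and let $b=\lceil\log r\rceil+2$. Put

$$\Lambda(r)\triangleq G_{j(r)},\qquad U(r)\triangleq(2br)^b.\tag{15}$$

We have $j(r)\ge2$ and $j(r)=(1-o(1))\log r$. Consequently,

$$\Lambda(r)=r^{(1/4-o(1))\log r},\qquad U(r)=r^{(1+o(1))\log r},$$

and the next two theorems together prove (4).

*Theorem 2:* Let $r\ge10$ and let $q$ be a prime with $\log q\ge r^{\log r}$. Then

$$spark(H_I(r,q))\ge h(H_I(r,q))\ge2\Lambda(r),\tag{16}$$

and BP recovers every nonnegative signal with fewer than $\Lambda(r)$ nonzero entries.

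*Proof:* Let $j=j(r)$. The labels of $H_I(r,q)$ include $T_{j,1}$. Since $2^{j+1}\le j2^j<r$, we have $G_j^2\le r^{(\log r)/2}$. Also, $4s_j\le4r\le r^{(\log r)/2}$ for $r\ge10$. Thus $\log q\ge4s_jG_j^2$, and Theorem 1 applies with $\ell=1$. ■

For the upper bound, we build a point set which meets fewer of the relevant lines than it has points. Alpers and Larman [12] applied this counting principle to a square grid and directions of small height. Powers of two call for a different set, whose coordinates are short sums of scaled powers of two.

*Theorem 3:* For $r\ge10$ and every odd prime $q$ for which $H_I(r,q)$ is defined,

$$spark(H_I(r,q))\le2U(r).\tag{17}$$

*Proof:* Write $U=U(r)$ and $n=br$, so that $U=(2n)^b$. Let $o_q$ be the multiplicative order of 2 modulo $q$.

We first deal with the label 0. Suppose $f\ne0$ has fewer than $2q$ support points and sums to zero on all $2^i$-lines, $0\le i\le r-2$. Then

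$$f^*(x,y)\triangleq f(x,y)-f(x,y-1)\tag{18}$$

sums to zero on these lines and on all 0-lines. If $f^*=0$, then $f$ is a nonzero function of $x$ alone with total sum zero. Such a function has at least $2q$ support points, which is excluded. Hence $spark(H_I(r,q))\le2|supp(f)|$.

*Case 1: $q\le U$.* The function equal to $1$ on $y=0$, to $-1$ on $y=1$ and to $0$ elsewhere is a null vector of weight $2q\le2U$.

*Case 2: $o_q<n$.* Let $\Gamma$ be the subgroup of $\mathbb F_q^*$ generated by 2. Let $f$ be $1$ on $\Gamma\times\{0\}$, $-1$ on $\{0\}\times(-\Gamma)$ and $0$ elsewhere. The form $x-2^iy$ maps each of these two sets bijectively onto $\Gamma$, so $f$ sums to zero on all $2^i$-lines. Since $|supp(f)|=2o_q<2q$, we obtain

$$spark(H_I(r,q))\le4o_q,\tag{19}$$

and $4o_q<4n\le2U$.

*Case 3: $q>U$ and $o_q\ge n$.* Let $\Omega=(\{0,1\}\times\{0,\ldots,n-1\})^b$, a set of size $U$. For $\omega=((\epsilon_u,e_u))_{u=1}^b\in\Omega$ and $0\le i\le r-2$, put

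$$\pi_i(\omega)\triangleq(e_u+i\epsilon_u)_{u=1}^b.$$

The total number of nonempty fibres of the maps $\pi_0,\ldots,\pi_{r-2}$ is less than

$$r(n+r)^b=rn^b(1+1/b)^b<3rn^b<(2n)^b=|\Omega|.$$

Therefore some nonzero $\varphi:\Omega\to\mathbb R$ sums to zero on every fibre of every $\pi_i$. Fix $\omega_0$ with $\varphi(\omega_0)\ne0$.

Given $g_1,\ldots,g_b\in\{1,\ldots,U\}$, map $\Omega$ to $\mathbb F_q^2$ by

$$p(\omega)\triangleq\sum_{u=1}^bg_u2^{e_u}\,(1-\epsilon_u,\,-\epsilon_u).\tag{20}$$

As $o_q\ge n$, the $2n$ vectors $2^e(1-\epsilon,-\epsilon)$ are distinct in $\mathbb F_q^2$. So for $\omega\ne\omega_0$, the equation $p(\omega)=p(\omega_0)$ is a nontrivial linear condition on the $g_u$. Since $q>U$, it holds with probability at most $1/U$ when the $g_u$ are independent and uniform. There are only $U-1$ such conditions, so we may fix the $g_u$ to violate all of them.

Define $f(z)=\sum_{\omega:\,p(\omega)=z}\varphi(\omega)$. Then $f(p(\omega_0))\ne0$ and $|supp(f)|\le U<q$. At the point $p(\omega)$ we have

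$$x-2^iy=\sum_{u=1}^bg_u2^{e_u+i\epsilon_u},$$

which depends only on $\pi_i(\omega)$. The preimage under $p$ of a $2^i$-line is thus a union of fibres of $\pi_i$, and $f$ sums to zero on that line. Applying (18) proves (17). ■

*Remark 1:* The conclusion of Theorem 2 needs an assumption on $q$. The proof of (19) works for every $q$, and for a Mersenne prime it gives $spark(H_I(r,q))\le4\log(q+1)$. For such a prime, (16) fails unless $\log(q+1)\ge\Lambda(r)/2$.

*Remark 2:* Proper and improper codes behaved almost identically in the small simulations of [2]. Their sparks are nevertheless far apart for large $r$ and $q$. Read the coefficient of $z^xw^y$ in $\prod_{i=0}^{r-1}(1-z^iw)$, with exponents modulo $q$, as a function of $(x,y)$. It is a null vector of $H_P(r,q)$, since the product vanishes for $w=z^{-i}$. It is nonzero, as one sees by putting $z=1$ and taking for $w$ a primitive $q$th root of unity. Before reduction, the coefficient of $w^y$ has at most $y(r-y)+1$ terms. Hence

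$$spark(H_P(r,q))\le(r^3+5r+6)/6$$

for every $q$, whereas (16) eventually exceeds every power of $r$.

*Remark 3:* The gain is asymptotic, and (3) is better for small $r$. At $r=162$, (16) gives 363 against $2r=324$. At $r=49154$, it gives $2^{40}$, while $2r^2/9<2^{30}$.

### C. Measurement Matrices Based on Shortened Array Codes

The primes in Theorem 2 are very large. Deleting the last block-columns, as proposed in [2], allows much smaller ones.

The improvement below does not come from girth. For $r\ge2$ and $L\ge3$, the columns $(0,0)$, $(a_0,1)$, $(a_0+a_1,2)$ and $(a_1,1)$ form an 8-cycle in the Tanner graph. The girth bound [2, Th. 1] therefore still gives only $2r$.

*Theorem 4:* Let $r\ge10$, $L\ge2$, and let $q\ge4^rL$ be a prime. Then

$$spark(H_I^{(L)}(r,q))\ge h(H_I^{(L)}(r,q))\ge2\Lambda(r),\tag{21}$$

and BP recovers every nonnegative signal with fewer than $\Lambda(r)$ nonzero entries. If moreover $L\ge b2^{br}U(r)$, a threshold of size $2^{O(r\log r)}$, then the spark is at most $2U(r)$.

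*Proof:* The lower bound and the recovery statement are the second case of Theorem 1, with $j=j(r)$ and $\ell=1$.

For the upper bound, let $n=br$ and $U=U(r)$. From $q\ge L\ge b2^nU$ we get $q>U$ and $o_q\ge n$, so Case 3 of the proof of Theorem 3 applies. By (18) and (20), the support of $f^*$ has its $y$-coordinates in $[-b2^{n-1}U,\,1]$ modulo $q$. This interval contains at most $L$ integers. Translations preserve null vectors, so a translate of $f^*$ is a null vector supported on the first $L$ block-columns. ■

In Theorem 4, $q$ is still exponential in $r$. We now keep $j$ fixed and let the depth $\ell$ in (11) grow instead. The labels then have polynomial size.

*Theorem 5:* Let $C\ge1$ be an integer, and put $j=8C+7$ and $B=2s_j$. Let $r\ge G_j$, $L\ge2$, and let $q\ge r^BL$ be a prime. Put $\ell=\lfloor\log r/\log s_j\rfloor$, and choose any $r$ labels which include $T_{j,\ell}$. Then

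$$spark(H^{(L)}(r,q))\ge h(H^{(L)}(r,q))>2r^C.\tag{22}$$

Consequently, $l_0$-optimization recovers every signal with at most $r^C$ nonzero entries. If the signal is nonnegative, BP recovers it as well.

*Proof:* Write $s=s_j$ and $G=G_j$. Since $s\le4^j$, we have

$$\log G=2j(C+1)\ge(C+1)\log s.$$

In particular $r\ge s$, so $\ell\ge1$. From $s^{\ell+1}>r$ we get $G^{\ell+1}>r^{C+1}$, and $r\ge G$ then gives $G^\ell>r^C$.

Next, $2^\ell\le s^\ell\le r$, so $4^{s\ell}L\le r^{2s}L\le q$. Thus $T_{j,\ell}$ has at most $r$ elements, all smaller than $q$, and the labels can be chosen as stated. The second case of Theorem 1 completes the proof. ■

*Remark 4:* Fix $0<\varepsilon\le1/2$. For every prime $q\ge r^{B/\varepsilon}$, Theorem 5 allows $L=\lfloor q^{1-\varepsilon}\rfloor$. The resulting binary quasi-cyclic matrix has $rq$ rows, about $q^{2-\varepsilon}$ columns, column weight $r$ and spark greater than $2r^C$.

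*Remark 5:* The vector in Case 1 of the proof of Theorem 3 shows that $spark(H^{(L)}(r,q))\le2q$ for all labels. So the spark cannot be superpolynomial in $r$ when $q$ is polynomial in $r$, and $B$ must grow with $C$. Our proof gives $B=2^{O(C)}$.

## IV. Conclusions

For sufficiently large primes, the spark, minimum distance and stopping distance of the improper array code of Liu and Xia have been shown to be $r^{\Theta(\log r)}$. This replaces the linear bound of [2] and the quadratic bound implied by [7] for this code, and separates it from the proper array code. For shortened array codes with explicit labels and large $r$, any fixed power of $r$ has been exceeded with primes of polynomial size.

Several questions remain. The constant in the exponent of (4) has only been located between $1/4$ and $1$. Our result for polynomial-size primes requires shortening, and we do not know whether full matrices admit a similar bound. Finally, the recovery guarantees are for noiseless measurements, and those for BP are for nonnegative signals only.
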